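# One Random Tariff Suffices: Robust Dynamic Mechanism Design with Endogenous Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal with commitment power faces one agent for $T$ undiscounted rounds. The agent's private shocks follow a process that only he knows and that may react arbitrarily to past allocations, as under habit formation or learning by doing. We determine the long-run minimax regret in every game with quasilinear payments, private values, compact shock and allocation spaces, and continuous payoffs. It is attained by a mechanism that never adapts. The principal draws one number $\lambda$, from a distribution that does not depend on the game. In every round she prices each allocation at $1-\lambda$ times its cost, plus $\lambda$ times its highest possible value, plus a fixed fee. No dynamic mechanism improves on its regret guarantee by more than $o(T)$, or by more than $O(\sqrt T\log^{3/2}T)$ when the set of valuations is convex. When every shock permits positive surplus, we also determine the optimal long-run multiplicative guarantee.

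## 1 Introduction

Can a principal gain by adapting her mechanism to the behavior of a patient, strategic agent? Balseiro, Kim and Russo (2021), henceforth BKR, showed that she cannot, in the minimax-regret sense, in a broad class of games that includes those with linear payments. Repeating a single-round mechanism is optimal. Their electronic companion allows arbitrary serial correlation (BKR, 2019, Theorem EC.6). The shocks remain *exogenous*, however: today's allocation does not affect tomorrow's preferences.

Many central applications lack this property. Advertisers learn the value of a slot by winning it, consumers form habits, and suppliers lower their costs by producing. The Bayesian theory covers such *endogenous* shocks with mechanisms tailored to a known model of the dynamics (Bergemann and Välimäki, 2010; Kakade et al., 2013; Pavan et al., 2014). Pavan (2017) singles out robustness and endogenous types as two frontiers of the field. We treat them together. The case for dynamics seems strongest here, because efficient allocation is itself a control problem whose model the principal does not know.

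Both halves of the BKR argument fail in this setting.

- Constant shocks are no longer the worst case. A game can have zero regret under all exogenous processes and linear regret under endogenous ones.
- Independent repetition is no longer optimal. For one good with values in $[0,1]$, repeating any fixed single-round mechanism incurs regret $T/2-O(1)$ or more, whereas the minimax regret is $T/e$.

We show that adaptation is nevertheless futile in the long run, for single-agent games with payments and private values (Assumption 1). The principal draws $\lambda$ once, with density $1/\lambda$ on $[1/e,1]$, and thereafter lets the agent choose freely at the prices
$$(1-\lambda)\cdot\text{cost}\;+\;\lambda\cdot\text{highest possible value}\;+\;\beta .$$
The minimax regret per round converges to $H/e-\beta$, where $H$ is the largest possible surplus in a round. The fee $\beta$ is the value of an optimization over convex functions of one variable, and it is an explicit integral when the set of valuations is convex. The BKR reduction leaves a screening problem, often multidimensional, to be solved game by game. With endogenous shocks, one formula solves every game in the class.

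Section 2 describes the model. In Section 3, we state and prove the main theorem. Section 4 applies it to selling and procurement. Section 5 treats multiplicative guarantees, unfavorable tie-breaking, exit, hidden actions and short memory. Section 6 relates the result to robust contracting and credits the ideas that we borrow.

## 2 Model

**Assumption 1.** *The game satisfies the following.*

*(i) The shock space $\Theta$ and the allocation space $X$ are compact metric spaces.*

*(ii) Given shock $\theta$, allocation $x$ and payment $p\in\mathbb R$, the agent receives $v(\theta,x)-p$ and the principal receives $p-c(x)$. The functions $v$ and $c$ are continuous.*

*(iii) There is a null allocation $\emptyset\in X$ with $v(\cdot,\emptyset)=0$ and $c(\emptyset)=0$.*

Values are private in the sense that $c$ does not depend on $\theta$. Let $s(\theta,x)=v(\theta,x)-c(x)$ be the surplus, and fix $B>0$ with $|s|\le B$. We extend $v$, $c$ and $s$ linearly to lotteries $z\in\Delta(X)$. The game is *convex* if $\{s(\theta,\cdot):\theta\in\Theta\}$ is a convex set of functions. This holds when $\Theta$ is convex and $v$ is affine in $\theta$.

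A *process* $P$ is a sequence of probability kernels, with
$$\theta_t\sim P_t(\,\cdot\mid\theta_{1:t-1},x_{1:t-1}),\qquad t=1,\dots,T.$$
It is exogenous if the kernels ignore the allocations. The agent knows $P$. The principal knows only the game.

The principal commits to a mechanism $A$. In Round 0 the agent either sends a message or quits. If he quits, all allocations are $\emptyset$ and all payments are zero. In Round $t$ he observes $\theta_t$ and exchanges messages with the mechanism, which then selects and reveals $(x_t,p_t)$. Both sides may randomize and use everything they have observed. Message spaces are arbitrary, so the mechanism may ask for $P$. Payments are bounded by a constant that may depend on $A$. Utilities are expected sums over the rounds.

A strategy is *$\varepsilon$-optimal* if it gives the agent his supremum utility up to $\varepsilon$. To avoid assuming that best responses exist, we define the principal's payoff as
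$$\Pi(A,P)=\lim_{\varepsilon\downarrow0}\ \sup\{\text{principal's utility under }\sigma:\ \sigma\text{ is }\varepsilon\text{-optimal}\}.$$
This resolves ties in her favor. Section 5.2 shows that the opposite convention gives the same long-run value.

A *policy* selects a lottery $z_t$ using $(\theta_{1:t},x_{1:t-1})$ and private randomness, after which $x_t\sim z_t$. The benchmark is
$$\mathrm{OPT}(P)=\sup_{\text{policies}}\mathbb E\sum_{t=1}^T s(\theta_t,z_t).$$
As in BKR, this is what a principal who knew $P$ could earn. She cannot earn more, because the agent can quit. She earns this amount by supplying everything at cost for a total fee of $\mathrm{OPT}(P)$. The minimax regret is
$$\mathrm{Regret}(T)=\inf_A\sup_P\,\{\mathrm{OPT}(P)-\Pi(A,P)\}.$$

Mechanisms and strategies are measurable. Whenever we select optimizers of a continuous function over a compact set, we take a Borel selection (Aliprantis and Border, 2006, Theorem 18.19).

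## 3 Optimality of a Random Constant Tariff

Define
$$h(z)=\max_\theta s(\theta,z),\qquad H=\max_{\theta}\max_x s(\theta,x),\qquad L=\min_\theta\max_x s(\theta,x).$$
Fix $x^*\in X$ with $h(x^*)=H$. If each lottery $z$ is priced at $c(z)+\lambda h(z)$, the agent can secure in every round
$$g(\lambda)=\min_\theta\max_{z\in\Delta(X)}\{s(\theta,z)-\lambda h(z)\},\qquad\lambda\in[0,1].$$
Since $s(\theta,z)\le h(z)\le H$ and $\emptyset$ is available,
$$\max\{0,\,L-\lambda H\}\le g(\lambda)\le(1-\lambda)L. \tag{1}$$

Let $\mathcal G$ be the set of convex, $H$-Lipschitz functions $G$ on $[0,1]$ with $G\ge g$ and $G(1)=0$. Its members are nonnegative and therefore nonincreasing. It contains $(1-\lambda)L$, and it is compact by the Arzelà–Ascoli theorem. For $a\in(0,1)$, put
$$\rho=\frac1{\ln(1/a)},\qquad \beta(a)=\min_{G\in\mathcal G}\int_a^1\frac{G(\lambda)}{\lambda}\,d\lambda,\qquad R(a)=\rho\,\big(aH-\beta(a)\big).$$

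**The tariff mechanism $A_a$.** In Round 0 the agent accepts or quits. If he accepts, the principal draws $\lambda$ with density $\rho/\lambda$ on $[a,1]$ and announces it. In every round the agent chooses any lottery $z$ and pays
$$c(z)+\lambda h(z)+\rho\beta(a)\;=\;(1-\lambda)\,c(z)+\lambda\max_\theta v(\theta,z)+\rho\beta(a).$$

For regret we take $a=1/e$, so that $\rho=1$. We write $\beta=\beta(1/e)$ and $R=H/e-\beta$. Other values of $a$ are used in Section 5.1.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) For every $T$ and every process, the regret of $A_{1/e}$ is at most $TR$.*

*(ii) $\displaystyle\lim_{T\to\infty}\mathrm{Regret}(T)/T=R$.*

*(iii) If the game is convex, then*
$$R=\frac He-\int_{1/e}^1\frac{g(\lambda)}{\lambda}\,d\lambda,$$
*and for every $T$,*
$$0\le TR-\mathrm{Regret}(T)\le H+4B(1+\ln T)\big(1+\sqrt{2T\ln T}\big).$$
*This lower bound on the regret uses only deterministic processes.*

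The mechanism elicits nothing about $P$, does not depend on $T$, and never changes its terms. Long-run optimality therefore requires neither learning nor an initial menu of contracts. The error in (iii) does not depend on the dimension of $\Theta$ or $X$. The limit in (ii) cannot be replaced by an equality for every $T$, since there is no feedback when $T=1$ (see Section 4.3).

We first bound the regret of the tariff. We then identify a family of processes against which no mechanism does better, and show that every game contains such a family.

### 3.1 The Guarantee of the Tariff

**Lemma 2.** *Fix $a$ and $P$. Under $A_a$, strategies that accept approach the agent's supremum utility. Every $\varepsilon T$-optimal strategy that accepts gives the principal at least*
$$\rho\,\mathrm{OPT}(P)-TR(a)-2T\sqrt{\rho B\varepsilon}.$$
*In particular, $\Pi(A_a,P)\ge\rho\,\mathrm{OPT}(P)-TR(a)$.*

*Proof.* For $\lambda\in\mathbb R$, let
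$$U(\lambda)=\frac1T\sup_{\text{policies}}\mathbb E\sum_{t=1}^T\big[s(\theta_t,z_t)-\lambda h(z_t)\big].$$

*Step 1: participation.* The function $U$ is a supremum of affine functions with slopes in $[-H,B]$. It is thus convex and $B$-Lipschitz, and $TU(0)=\mathrm{OPT}(P)$. The myopic policy gives $U\ge g\ge0$ on $[0,1]$, and $s\le h$ then gives $U(1)=0$. Hence $U$ is nonincreasing and $H$-Lipschitz on $[0,1]$, and its restriction belongs to $\mathcal G$. The value of accepting is therefore
$$\rho T\Big(\int_a^1\frac{U(\lambda)}\lambda\,d\lambda-\beta(a)\Big)\ge0 .$$
The agent approaches it by following a nearly optimal policy for the point of a fine grid closest to $\lambda$.

*Step 2: revenue.* Fix an $\varepsilon T$-optimal strategy that accepts. Conditional on $\lambda$, it induces a policy. Let $y(\lambda)=\frac1T\mathbb E\sum_t h(z_t)$ under that policy, and let $\varepsilon(\lambda)\ge0$ be its shortfall from $U(\lambda)$. Since $\lambda\le1$, we have $\rho\int_a^1\varepsilon(\lambda)\,d\lambda\le\varepsilon$.

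For $\delta>0$, evaluating the same policy at $\lambda+\delta$ gives
$$U(\lambda+\delta)\ge U(\lambda)-\varepsilon(\lambda)-\delta y(\lambda).$$
Integrating over $[a,1]$, and using $U(1)=0$ and the Lipschitz bound,
$$\rho\int_a^1y(\lambda)\,d\lambda\ \ge\ \frac\rho\delta\Big(\int_a^{a+\delta}U-\int_1^{1+\delta}U\Big)-\frac\varepsilon\delta\ \ge\ \rho U(a)-\rho B\delta-\frac\varepsilon\delta .$$
The principal's utility per round is $\mathbb E[\lambda y(\lambda)]+\rho\beta(a)$, and $\mathbb E[\lambda y(\lambda)]$ is the left side above. Finally, use $U(a)\ge U(0)-aH$ and optimize over $\delta$. ∎

### 3.2 Ladders of Processes

Fix $a\in(0,1)$ and an integer $K\ge1$. Let $G\in\mathcal G$ attain $\beta(a)$. Replace $G$ on $[0,a]$ by $G(a)+H(a-\lambda)$. This keeps $G$ in $\mathcal G$ and leaves the integral unchanged. For $k=1,\dots,K$ and $y\in\mathbb R$, define
$$m_k=K\Big[G\Big(\frac{k-1}K\Big)-G\Big(\frac kK\Big)\Big],\qquad f_k(y)=\frac1k\sum_{j=1}^k\min\{m_j,y\}.$$
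Set $f_0=0$. By the properties of $G$, we have $H\ge m_1\ge\dots\ge m_K\ge0$. Moreover,
$$kf_k(y)-(k-1)f_{k-1}(y)\le m_k, \tag{2}$$
$$\min_{\lambda\in[0,1]}\{G(\lambda)+\lambda y\}\le f_K(y)\le f_k(y)\le y. \tag{3}$$
For the first inequality in (3), let $j$ be the number of indices $i$ with $m_i>y$. Then $f_K(y)=G(j/K)+(j/K)y$. The other inequalities are immediate.

We call processes $P^1,\dots,P^K$ a *ladder with errors* $(d,e_1,\dots,e_K)$ if there are bounded measurable functions $\Phi_k:X^T\to\mathbb R$, with $\Phi_0=0$, such that for each $k$:

(a) Under $P^k$, however the allocations are chosen, $\sum_t s(\theta_t,x_t)\le\Phi_k(x_{1:T})+d$ almost surely.

(b) Under $P^k$, for each sequence $x_{1:T}$ fixed in advance, $\mathbb E\sum_t s(\theta_t,x_t)\ge\Phi_k(x_{1:T})-d$.

(c) $k\Phi_k-(k-1)\Phi_{k-1}\le Tm_k+e_k$ on $X^T$.

(d) $\mathrm{OPT}(P^k)\ge Tf_k(H)-d$.

Condition (a) limits the surplus even when allocations respond to the shocks. Condition (b) protects an agent who imitates another process. Condition (c) bounds a virtual surplus, in the sense of Myerson (1981), on every allocation sequence.

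**Lemma 3.** *For any such ladder and any mechanism $A$,*
$$\max_k\{\rho\,\mathrm{OPT}(P^k)-\Pi(A,P^k)\}\ \ge\ TR(a)-\frac{\rho HT}K-(\rho+K)d-\frac1K\sum_ke_k .$$

*Proof. Step 1: imitation.* Let $\sigma_k$ be any $\varepsilon$-optimal strategy under $P^k$. Write $\mathbb E_k$ for the resulting expectation, and $u_k$ and $\pi_k$ for the utilities of the agent and the principal. By (a),
$$u_k+\pi_k\le\mathbb E_k\Phi_k+d. \tag{4}$$

An agent with process $P^{k-1}$ can ignore his true shocks, simulate shocks from $P^k$ using the realized allocations, and follow $\sigma_k$. Allocations and payments then have the same law as under $(P^k,\sigma_k)$. Because values are private, the principal still receives $\pi_k$.

Under this imitation, the allocations are independent of the randomness that drives the true shocks. We may therefore apply (b) conditionally on $x_{1:T}$. The imitator receives at least $\mathbb E_k\Phi_{k-1}-d-\pi_k$. With (4), this gives
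$$u_{k-1}-u_k\ge\mathbb E_k[\Phi_{k-1}-\Phi_k]-2d-\varepsilon,\qquad k\ge2 .$$

*Step 2: the principal's average payoff.* The option to quit gives $u_K\ge-\varepsilon$. Summation by parts gives
$$\sum_ku_k=Ku_K+\sum_{k\ge2}(k-1)(u_{k-1}-u_k).$$
Combining these with Step 1,
$$\sum_k\pi_k\le\sum_k\mathbb E_k[k\Phi_k-(k-1)\Phi_{k-1}]+K^2(d+\varepsilon).$$
Apply (c) and $\sum_km_k=KG(0)$. Take the supremum over each $\sigma_k$ and let $\varepsilon\downarrow0$. We obtain
$$\frac1K\sum_k\Pi(A,P^k)\le TG(0)+Kd+\frac1K\sum_ke_k. \tag{5}$$

*Step 3: the average benchmark.* The function $\omega(\lambda)=(G(0)-G(\lambda))/\lambda$ is nonincreasing with values in $[0,H]$. It equals $H$ on $(0,a]$, and $f_k(H)=\omega(k/K)$. Hence
$$\frac1K\sum_kf_k(H)\ge\int_0^1\omega-\frac HK=aH+\frac{G(0)}\rho-\beta(a)-\frac HK .$$
Multiply by $\rho T$, apply (d), and subtract (5). The terms $TG(0)$ cancel, and a maximum is at least an average. ∎

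### 3.3 Constructing Ladders

A small example shows the idea. Consider one good with zero cost and values in $\{0,1\}$, and fix $w\in[0,1]$. Let the shock be 1 exactly when the value received so far is at most $w$ times the number of units received. These two quantities then always differ by at most 1, however cleverly the good is allocated. The agent behaves as though his value were $w$, even though $w$ need not be a possible shock.

In a general game there is no highest or lowest shock. We replace these two shocks by two online learning algorithms, using the following standard results. Both hold for every input sequence.

**(EW)** Suppose $I$ experts have gain vectors $r_t\in[-b,b]^I$ over at most $n$ rounds. Exponential weights selects probability vectors $q_t$, as functions of past gains, such that
$$\max_i\sum_tr_{t,i}-\sum_tq_t\cdot r_t\le b\sqrt{2n\ln I}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

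**(GD)** Suppose $\ell_1,\dots,\ell_M$ are convex and $b$-Lipschitz on $[0,1]$. Projected subgradient descent with step $1/(b\sqrt M)$ selects points $\lambda_j$, as functions of past losses, such that
$$\sum_j\ell_j(\lambda_j)\le\min_\lambda\sum_j\ell_j(\lambda)+b\sqrt M$$
(the fixed-step form of Zinkevich, 2003).

**Lemma 4.** *Fix $a$, $K$ and $\delta>0$. For all sufficiently large $T$, there is a ladder with $d=3\delta T$ and $e_1=\dots=e_K=0$.*

*Proof. Step 1: targets.* By compactness, there is a finite set $\Theta_0\subseteq\Theta$ such that every $s(\theta,\cdot)$ is uniformly within $\delta$ of some $s(\theta',\cdot)$ with $\theta'\in\Theta_0$. Choose integers $n$ and $M$ with
$$B\sqrt{2\ln|\Theta_0|/n}\le\delta,\qquad 2B/\sqrt M\le\delta .$$
A *block* is $n$ consecutive rounds. An *epoch* is $M$ consecutive blocks, so it has $N=nM$ rounds. There are $J=\lfloor T/N\rfloor$ complete epochs.

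The *score* of a block is $h(z)$, where $z$ is the empirical distribution of its allocations. Let $\bar y_i$ be the average block score in epoch $i$. Define
$$\Phi_k(x_{1:T})=N\sum_{i=1}^Jf_k(\bar y_i).$$
The scores depend only on the allocations and not on $k$. Condition (c) therefore follows from (2) and $m_k\ge0$.

*Step 2: a high mode.* In this mode, each block of the epoch runs (EW) afresh. The experts are the elements of $\Theta_0$, expert $\theta$ gains $s(\theta,x_t)$, and $\theta_t$ is drawn from $q_t$. For allocations fixed in advance, a block with score $y$ has expected surplus at least $n(y-2\delta)$. By (3), the expected surplus of epoch $i$ is at least
$$N(\bar y_i-2\delta)\ge Nf_k(\bar y_i)-2\delta N. \tag{6}$$

*Step 3: a low mode.* Let $\theta(\lambda)$ attain the minimum defining $g(\lambda)$. In this mode, the shock equals $\theta(\lambda_j)$ throughout the $j$th block of the epoch. The $\lambda_j$ are chosen by (GD) with losses $\ell_j(\lambda)=G(\lambda)+\lambda y_j$, where $y_j$ is the score of that block. These losses are convex and $2B$-Lipschitz.

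By the definition of $\theta(\lambda_j)$, the surplus of block $j$ is at most $n(g(\lambda_j)+\lambda_jy_j)\le n\ell_j(\lambda_j)$. By (GD) and (3), on every path the surplus of epoch $i$ is at most
$$N\min_\lambda\{G(\lambda)+\lambda\bar y_i\}+\delta N\le Nf_k(\bar y_i)+\delta N. \tag{7}$$

*Step 4: switching.* Let $\xi_i$ be the realized surplus of epoch $i$ minus $Nf_k(\bar y_i)$. Let $D_i=\xi_1+\dots+\xi_i$, with $D_0=0$. The process $P^k$ runs epoch $i+1$ in the low mode if $D_i>0$, and in the high mode otherwise. After epoch $J$ it uses any fixed shock. This rule depends only on past shocks and allocations. Since $\min\{0,y\}\le f_k(y)\le y$, we have $|\xi_i|\le C:=2BN$.

If $D_i\le0$, then $D_{i+1}\le C$. Otherwise (7) gives $D_{i+1}\le D_i+\delta N$. Thus $D_J\le C+\delta T$ on every path. The leftover rounds add at most $BN$, so (a) holds with error $\delta T+3BN$.

For (b), fix the allocations and put $Y_i=\max\{-D_i,0\}$ and $\eta=2\delta N$. We have $Y_{i+1}^2\le(Y_i-\xi_{i+1})^2$. Whenever $Y_i>0$, the next epoch is in the high mode, so (6) gives $\mathbb E[\xi_{i+1}\mid\text{past}]\ge-\eta$. Writing $\alpha_i=(\mathbb EY_i^2)^{1/2}$, we obtain
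$$\alpha_{i+1}^2\le\alpha_i^2+2\eta\alpha_i+C^2\le(\alpha_i+\eta)^2+C^2 .$$
Induction gives $\alpha_i\le i\eta+C\sqrt i$. Therefore
$$\mathbb ED_J\ge-\alpha_J\ge-2\delta T-2B\sqrt{NT},$$
and (b) holds with error $2\delta T+2B\sqrt{NT}+BN$.

Finally, the constant sequence $x^*$ has $\Phi_k=NJf_k(H)\ge Tf_k(H)-BN$. Applying (b) to it gives (d) with an additional error $BN$. Since $N$ does not depend on $T$, each of these errors is eventually at most $3\delta T$. ∎

In convex games, the $K$ processes can be constructed jointly, with smaller errors. The proof is in Appendix A.1.

**Lemma 5.** *If the game is convex, then for every $a$, $K$ and $T$ there is a ladder of deterministic processes with $d=0$ and*
$$\frac1K\sum_ke_k\le4B(1+\ln K)\big(1+\sqrt{2T\ln K}\big).$$

### 3.4 Proof of Theorem 1

Part (i) is Lemma 2 with $a=1/e$.

Combine Lemmas 3 and 4. Let $T\to\infty$, then $\delta\to0$, and then $K\to\infty$. For every $a\in(0,1)$, this gives
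$$\liminf_{T\to\infty}\frac1T\inf_A\sup_P\{\rho\,\mathrm{OPT}(P)-\Pi(A,P)\}\ge R(a). \tag{8}$$
Taking $a=1/e$ proves (ii).

For (iii), the map $(\phi,\lambda)\mapsto\max_z\{\phi(z)-\lambda h(z)\}$ is jointly convex in the surplus function $\phi$ and in $\lambda$. Minimizing over a convex set of $\phi$ preserves convexity, so $g$ is convex. By (1), it is nonnegative with $g(1)=0$, and hence nonincreasing. It is then $H$-Lipschitz because $h\le H$. Thus $g\in\mathcal G$, and $g$ attains $\beta$. The error bound follows from Lemmas 3 and 5 with $K=T$. ∎

## 4 Applications

### 4.1 Dynamic Selling

Suppose the principal sells $n$ goods in each round at no cost, with $X=\{0,1\}^n$, $\Theta=[0,1]^n$ and $v(\theta,x)=\theta\cdot x$. Then $H=n$, $L=0$ and $\beta=0$. The tariff posts the same price $\lambda$ for every good in every round.

In this game, $\mathrm{Regret}(T)=nT/e$ for every $T$. Indeed, the constant shocks $(f_k(n)/n)(1,\dots,1)$ form a ladder with zero errors, taking $\Phi_k$ to be the realized surplus, and we may let $K\to\infty$ in Lemma 3.

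This is the value that BKR (2019, Theorem EC.3) obtain for i.i.d. shocks. It survives arbitrary habits, satiation and interactions across goods. Their mechanism does not survive, because it randomizes afresh in each round.

**Proposition 6.** *Let $n=1$, and fix a single-round mechanism $S$ with bounded payments. There is a constant $C_S$ such that $T$ independent repetitions of $S$ have worst-case regret at least $T/2-C_S$.*

The proof, in Appendix A.2, uses a buyer whose value disappears once service is interrupted.

### 4.2 Procurement with Hidden Costs

The agent produces $q\in[0,\bar q]$ at a unit cost $\theta\in[\underline\theta,\bar\theta]$. The principal earns a continuous revenue $r(q)$, with $r(0)=0$. The cost may depend arbitrarily on past production. This game is convex, and $h(q)=r(q)-\underline\theta q$ extends linearly to lotteries. The tariff pays the agent
$$\underline\theta q+(1-\lambda)\big(r(q)-\underline\theta q\big)-\beta .$$
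It reimburses the lowest possible cost and shares the remaining revenue linearly. By Theorem 1,
$$R=\frac1e\max_q h(q)-\int_{1/e}^1\max_q\big\{(1-\lambda)h(q)-(\bar\theta-\underline\theta)q\big\}\frac{d\lambda}\lambda .$$

Endogeneity can strictly raise the regret here. Take $r(q)=q-q^2/2$ with $q,\theta\in[0,1]$. Then $R=1/(2e)>0.183$.

For comparison, suppose the shocks are exogenous and the principal pays $2q/5-q^2/4$ in each round. The agent produces $2w$, where $w=\max\{2/5-\theta,0\}$. The regret in a round is $(1-\theta)^2/2$ if $\theta\ge2/5$, and $9/50-3w/5+3w^2/2$ otherwise. Both are at most $0.18$.

### 4.3 When Is Sublinear Regret Possible?

**Corollary 7.** *Under Assumption 1, $(H-L)/e\le R\le H-L$. Hence sublinear minimax regret is possible if and only if $\max_xs(\theta,x)$ is the same for all $\theta$.*

*Proof.* Since $(1-\lambda)L\in\mathcal G$, we have $\beta\le L/e$. By (1), every $G\in\mathcal G$ is at least $L-\lambda H$, so $\beta\ge L-(1-1/e)H$. ∎

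For example, take one good with zero cost and $\Theta=\{0,1\}$. The price 1 has zero regret under every exogenous process. With endogenous shocks, $R=1/e$.

## 5 Extensions

We maintain Assumption 1 throughout this section.

### 5.1 Multiplicative Guarantees

Suppose $L>0$, so that $\mathrm{OPT}(P)\ge LT>0$. Define
$$\mathrm{Ratio}(T)=\sup_A\inf_P\frac{\Pi(A,P)}{\mathrm{OPT}(P)} .$$

**Theorem 8.** *If $L>0$, there is a unique $a^*\in(0,1)$ with $\beta(a^*)=a^*H$. For every $T$ and $P$, the tariff $A_{a^*}$ earns at least the fraction $1/\ln(1/a^*)$ of $\mathrm{OPT}(P)$. Moreover, $\mathrm{Ratio}(T)\to1/\ln(1/a^*)$.*

*Proof.* Members of $\mathcal G$ take values in $[0,H]$. Thus $\beta(\cdot)$ is nonincreasing and $|\beta(a)-\beta(a')|\le H|\ln(a/a')|$. It follows that $aH-\beta(a)$ is continuous and strictly increasing. It tends to $H>0$ as $a\uparrow1$. By (1), it tends to $-\infty$ as $a\downarrow0$. This gives $a^*$.

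Since $R(a^*)=0$, the guarantee follows from Lemma 2. For $a>a^*$ we have $R(a)>0$, so (8) gives $\mathrm{Ratio}(T)\le1/\ln(1/a)$ for large $T$. Let $a\downarrow a^*$. ∎

### 5.2 Unfavorable Tie-Breaking

Replace the supremum in the definition of $\Pi$ by an infimum. This can only increase the regret, so the lower bounds remain valid.

For the upper bound, reduce the fee by $\eta>0$. Accepting is now worth at least $\eta T$, so an $\varepsilon$-optimal strategy quits with probability at most $\varepsilon/(\eta T)$. Its shortfall conditional on accepting vanishes with $\varepsilon$. Lemma 2 then bounds the regret by $(R+\eta)T$. Since $\eta$ is arbitrary, parts (ii) and (iii) of Theorem 1 are unchanged.

Lemma 2 also covers an agent who must learn his process. If he accepts and comes within $o(T)$ of the informed agent's utility, the principal's regret is at most $TR+o(T)$.

### 5.3 Exit, Hidden Actions and Short Memory

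*Exit.* Suppose the game is convex and the agent may leave permanently at any time. Charge the fee $g(\lambda)$ in place of $\beta$. The two fees have the same expectation. After every history, myopic play now gives nonnegative expected utility in each remaining round, so the agent never gains by leaving. The proof of Lemma 2 applies to strategies that stay. Mechanisms that permit exit form a subclass of ours, so Theorem 1 continues to hold.

*Hidden actions.* Suppose the agent may also have hidden actions, unknown to the principal, that influence his shocks. Their costs are nonnegative and are deducted from his utility and from the benchmark. Suppose one action is always free. Include the actions and their costs in the definition of $U$. Then $U$ is still convex and $B$-Lipschitz, and its restriction still belongs to $\mathcal G$, so Lemma 2 holds unchanged. The lower bounds use no hidden actions. Hence Theorem 1 holds in this larger model.

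*Short memory.* The lower bound does not rely on permanent effects. Take a ladder for horizon $T_0$ and restart each process independently every $T_0$ rounds. Conditions (a)–(d) add across the restarts. By Lemmas 3 and 4, for each $\eta>0$ there is therefore a $T_0$ with the following property. For every multiple $T$ of $T_0$, every mechanism has regret at least $(R-\eta)T$ against a process that forgets its past every $T_0$ rounds.

## 6 Connections to Robust Contracting

Lemma 4 explains why a linear tariff appears. Through feedback, the agent can have a nonlinear valuation of the scores built from $h$. The quantity $h$ then acts like observable output, and the shortfall $h-s$ acts like an unknown cost of producing it. The screening problem thus resembles the moral hazard problems in which linear contracts arise from rich dynamic control (Holmström and Milgrom, 1987) or from robustness (Chassang, 2013; Carroll, 2015).

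The calculation behind our upper bound has several precedents. The density $1/\lambda$ on $[1/e,1]$ is the minimax-regret price distribution of Bergemann and Schlag (2008). Balcan et al. (2008) use a single random item price against buyers with general valuations. Most closely, Peng and Tang (2024) and Kambhampati et al. (2024) solve Carroll's model with randomization. In their solution the principal's share is log-uniform, and Step 2 of Lemma 2 is an approximate version of the envelope calculation of Peng and Tang.

In that model, output is a primitive, the objective is maximin profit, and rents come from limited liability. A single technology is then worst against all contracts. Here transfers may have either sign, and any single process can be fully exploited by a principal who knows it. The lower bound must therefore defeat every screening and learning scheme with a family of processes built from the given shock space. Lemmas 3–5 construct such families and show that the statistic $h$ and the fee $\beta$ give the exact long-run value. They are the main technical contribution. The proof of Lemma 5 adapts the approachability argument of Blackwell (1956).

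Related static results include the constant mark-ups of Bergemann et al. (2023) and the regret-minimizing regulation of Guo and Shmaya (2025). We are not aware of an earlier determination of the minimax regret when shocks respond to allocations through an arbitrary private process.

Our theorem does not cover several agents, games without payments, or a principal whose payoff depends directly on the shock. The exogenous result of BKR does cover some games of the last two kinds. We leave open whether adaptation helps in those games when shocks are endogenous.

## A Deferred Proofs

### A.1 Proof of Lemma 5

Let $w_k=(K-k+1)/K$. To a profile $(\theta^1,\dots,\theta^K)\in\Theta^K$, associate the functions
$$r_k(x)=w_k\big[k\,s(\theta^k,x)-(k-1)\,s(\theta^{k-1},x)-m_k\big],$$
where the middle term is absent for $k=1$. Call the profile *admissible* if $|r_k|\le4B$ on $X$ for every $k$.

*Step 1. For each lottery $z$, some admissible profile has $s(\theta^k,z)=f_k(h(z))$ and $r_k(z)\le0$ for all $k$.*

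Let $s^+$ and $s^-$ be the surplus functions of shocks that maximize and minimize $s(\cdot,z)$. Put $y=s^+(z)=h(z)$ and $l=s^-(z)$. For every $\lambda$ we have $l-\lambda y\le g(\lambda)\le G(\lambda)$. Hence (3) gives $l\le f_K(y)\le y$.

If $l<y$, define
$$\tau_k=\frac{\max\{y-m_k,0\}}{y-l}.$$
If $l=y$, then $f_K(y)=y$, so $y\le m_k$ for all $k$, and we set $\tau_k=0$. In both cases the $\tau_k$ are nonnegative and nondecreasing, and their average is at most 1. Therefore $\tau_k\le1/w_k$, and the partial averages $\bar\tau_k=\frac1k\sum_{j\le k}\tau_j$ lie in $[0,1]$.

By convexity of the game, we can choose $\theta^k$ with
$$s(\theta^k,\cdot)=s^+-\bar\tau_k(s^+-s^-).$$
Then $s(\theta^k,z)=f_k(y)$, and (2) gives $r_k(z)\le0$. Also,
$$r_k=w_k\big[s^+-\tau_k(s^+-s^-)-m_k\big],$$
so $|r_k|\le B+2B+B$.

*Step 2. For each probability vector $q$ on $\{1,\dots,K\}$, some admissible profile has $\sum_kq_kr_k(x)\le0$ for all $x\in X$.*

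The vectors $(r_1,\dots,r_K)$ of admissible profiles form a compact convex subset of $C(X)^K$. The set $\Delta(X)$ is convex and weak\* compact. The function $\sum_kq_kr_k(z)$ is continuous and affine in each argument. The minimax theorem of Fan (1953) therefore permits exchanging the minimum over profiles with the maximum over $z$. By Step 1, the value is at most zero.

*Step 3. The processes.* We define a profile for each round as a function of past allocations. The process $P^k$ uses its $k$th coordinate.

Up to and including the first round with $x_t\ne x^*$, use the profile of Step 1 for $z=x^*$. Afterwards, run (EW) on $K$ experts. In each round, use the profile of Step 2 for the current weights $q_t$, and give expert $k$ the gain $r_{k,t}(x_t)$.

Let $\Phi_k(x_{1:T})=\sum_ts(\theta^k_t,x_t)$. Conditions (a) and (b) hold with $d=0$. So does (d), by taking the constant sequence $x^*$.

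It remains to check (c). In the sum $\sum_tr_{k,t}(x_t)$, the initial rounds with $x_t=x^*$ contribute at most zero, and the first other round contributes at most $4B$. In the remaining rounds the weighted gain is nonpositive, so (EW) bounds their contribution by $4B\sqrt{2T\ln K}$. Thus (c) holds with
$$e_k=\frac{4B}{w_k}\big(1+\sqrt{2T\ln K}\big).$$
Finally, $\frac1K\sum_k1/w_k=\sum_{j=1}^K1/j\le1+\ln K$. ∎

### A.2 Proof of Proposition 6

Each way of playing $S$ yields an *option* $(z,p)$, consisting of an allocation probability and an expected payment. Define
$$\bar p=\sup_{\gamma>0}\ \inf\{p:(z,p)\text{ is an option with }z\ge1-\gamma\},$$
where the infimum of the empty set is $+\infty$.

Let $P_w$ be the process with $\theta_t=w$ if the good was allocated in every earlier round, and $\theta_t=0$ otherwise. Then $\mathrm{OPT}(P_w)=wT$.

*Case 1: $\bar p\le1/2$.* Some option has $z\ge1-T^{-2}$ and $p\le1/2+1/T$. An agent with process $P_1$ who repeats it receives all $T$ units with probability at least $1-1/T$. His utility is thus at least $T/2-2$. Total surplus is at most $T$, so the regret is at least $T/2-2$.

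*Case 2: $\bar p>1/2$.* There are $\gamma,\eta>0$ such that every option with $z\ge1-\gamma$ has $p\ge1/2+\eta$. Let $b=\max\{0,-\inf p\}$, with the infimum taken over all options. By quitting or choosing cheap options, the agent can approach a utility of at least $bT$.

Consider an $\varepsilon$-optimal strategy under $P_{1/2}$. Call a round *live* if the agent participates and its shock is $1/2$. Let $N_1$ be the expected number of live rounds with $z\ge1-\gamma$, and $N_2$ the expected number of other live rounds.

Each round of the second kind interrupts service with probability above $\gamma$, and a first interruption occurs at most once. Hence $N_2\le1/\gamma$. The agent's utility is at most $-\eta N_1+N_2/2+bT$, so $\eta N_1\le N_2/2+\varepsilon$.

Total surplus is at most $(N_1+N_2)/2$, and the agent's utility is at least $-\varepsilon$. Letting $\varepsilon\downarrow0$, the principal's payoff is bounded above by a constant that does not depend on $T$. The benchmark is $T/2$, which proves the claim. ∎
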